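\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Nearly maximal Holevo gaps at linear input cost,\\
and quantum communication through almost constant channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

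\begin{document}
\maketitle

\begin{abstract}
For every fixed $0<\varepsilon\le1/2$ and all sufficiently large $n$, we
show that there is a channel $T$ with $n$ output qubits and
$O_\varepsilon(n)$ input qubits such that
\[
 \chi(T)\le\varepsilon n,\qquad \chi(T^{\otimes2})\ge(1-\varepsilon)n .
\]
No two-use Holevo gap exceeds the number of input qubits or the number of
output qubits, so the gap is nearly maximal and the input cost has the
optimal order. Wang's construction~\cite{Wang} guarantees a very small
fraction of this gap and has quadratic input cost. The advantage extends to
quantum information. All outputs of $T$ lie within $\varepsilon$ of the
maximally mixed state, yet two uses transmit $(4/5-\varepsilon)n$ qubits.
Together with a second almost constant channel, which has $\lceil3n/2\rceil$
output qubits, $T$ transmits $(1-\varepsilon)n$ qubits, and this rate is
asymptotically optimal. With $O(n\log^3n)$ input qubits, the single-use
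Holevo quantities and the relative losses in these rates all tend to zero.
The proof is probabilistic. It produces two channels that each apply enough
Pauli noise to randomize any input, while a Bell input to the pair receives
that noise only once.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

The Holevo quantity of a quantum channel is not additive~\cite{Hastings}.
For a long time the largest known violations were just below one
bit~\cite{BCN}. Wang~\cite{Wang} proved that they are unbounded in finite
dimensions. His gap is proportional to the number of output qubits, with a
guaranteed constant of about $3\times10^{-10}$ in his numerical example, and
the number of input qubits is quadratic in the gap.

This leaves three questions about the strength of the effect. Can the gap
be almost as large as the whole output? Can this happen with an input of
comparable size? Can the information gained be quantum, at a comparable
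rate? We answer all three positively, with one family of channels.

Logarithms are in base two, $S$ is the von Neumann entropy, and
$q_{\rm in},q_{\rm out}$ are the logarithms of the input and output
dimensions of a channel. The Holevo quantity and the two-use gap are
\[
 \chi(T)=\sup_{\{p_x,\rho_x\}}
 \Bigl[S\Bigl(\sum_xp_xT(\rho_x)\Bigr)-\sum_xp_xS(T(\rho_x))\Bigr],
 \qquad
 \Delta_\chi(T)=\chi(T^{\otimes2})-2\chi(T).
\]
Let $Q^{(1)}(T)$ be the maximal coherent information; it is at most
$\chi(T)$. The classical and quantum capacities are
$C(T)=\sup_k\chi(T^{\otimes k})/k$ and
$Q(T)=\sup_kQ^{(1)}(T^{\otimes k})/k$ \cite{Holevo,SW,Devetak}.

A channel $T$ with $n$ output qubits is \emph{$\eta$-constant} if
$\norm{T(\rho)-I/2^n}_1\le\eta$ for every input state $\rho$. A channel
\emph{transmits $k$ qubits with error $\eta$} if a single use of it, with an
encoding channel before and a decoding channel after, has entanglement
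fidelity at least $1-\eta$ on $k$ qubits. No shared entanglement or other
assistance is allowed. In that case
\begin{equation}\label{eq:coherent}
 Q^{(1)}\ge(1-2\eta)k-1 .
\end{equation}
To see this, write the coherent information of the decoded state as the
relative entropy $D(\sigma_{RB}\Vert I_R\otimes\sigma_B)$ and apply data
processing to the test for the maximally entangled state. The second
argument gives its two outcomes weights $2^{-k}$ and at most $2^k$.

\paragraph{Our approach.}
Suitable Pauli noise of entropy about $m$ makes every state of $m$ qubits
nearly maximally mixed~\cite{HLSW,AS}. On one half of $m$ Bell pairs, the
same noise leaves about $m$ bits of mutual information. Independent
applications to both halves leave almost none. We therefore look for a
channel that applies the full noise to each of its inputs, but whose noise
\emph{coincides} with that of the conjugate channel on a Bell input.

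The input space of our channel is the solution space of a system of linear
constraints. In an infinite-dimensional reference model the constraints
live on a tree whose edges carry Pauli operators. Each constraint says that
the amplitudes around one vertex cancel. Cancellation forces every solution
to spread down the tree to a geometrically distributed depth, and each step
applies a fresh random Pauli error. A Bell input to the channel and its
conjugate is the vectorization of the projection onto the solution space.
A column of that projection is itself a solution, and it spreads no further
than it must. So the \emph{total} noise in two uses has essentially the law
of the \emph{least} noise in one use. With $M$ commuting systems of
constraints the total depth concentrates, and both entropies can be placed
near $m$.

The number $M$ depends on the required accuracy and not on $m$. We realize
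each system of constraints on $O(m)$ qubits by strong convergence of random
unitaries~\cite{CGV}, which gives the linear input cost. Finally, each
channel scrambles its half of the noisy Bell pairs together with some
message qubits. The noise hides the message from either output alone, and
the remaining correlation lets the receiver decode it from both.

\paragraph{Results.}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Let
$0<\eta\le\varepsilon\le1/2$, and let $n\ge2$ be an integer with
$n\ge\kappa\,\varepsilon^{-3}\log(1/\eta)\log n$. There are $\eta$-constant
channels $T$ and $T'$, with $n$ and $\lceil3n/2\rceil$ output qubits
respectively and with
\[
 q_{\rm in}\le\kappa\,\varepsilon^{-2}\log(1/\eta)\,n
\]
for each, such that:
\begin{enumerate}
\item[(i)] $\chi(T)\le\eta n$, $\chi(T')\le2\eta n$, and
 $\chi(T^{\otimes2})\ge(1-\varepsilon)n$;
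\item[(ii)] $T\otimes T$ transmits at least $(4/5-\varepsilon)n$ qubits
 with error $\eta$;
\item[(iii)] $T\otimes T'$ transmits at least $(1-\varepsilon)n$ qubits
 with error $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark*}[Optimality]
The Holevo quantity is additive when one of the two channels is
noiseless (see, for example, \cite{King}). Every channel $T$ factors through
the noiseless channel on its input, and also through the one on its output.
Hence, for any partner $T''$,
\begin{equation}\label{eq:converse}
 Q^{(1)}(T\otimes T'')\le\chi(T\otimes T'')
 \le\chi(T'')+\min\{q_{\rm in}(T),q_{\rm out}(T)\}.
\end{equation}
In particular $\Delta_\chi(T)\le\min\{q_{\rm in},q_{\rm out}\}$. By
\eqref{eq:coherent} and \eqref{eq:converse}, the leading constant $1$ in (i)
and (iii) cannot be increased, and the input cost cannot be sublinear. We do
not know whether $4/5$ is optimal in (ii).
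\end{remark*}

\begin{corollary}[Linear input cost]\label{cor:linear}
Fix $0<\varepsilon\le1/2$. For all sufficiently large $n$ there is a channel
$T$ with $n$ output qubits and $O_\varepsilon(n)$ input qubits such that
\[
 \Delta_\chi(T)\ge(1-3\varepsilon)n,\qquad
 C(T)-\chi(T)\ge\tfrac12(1-3\varepsilon)n,\qquad
 Q(T)-\chi(T)\ge(\tfrac25-3\varepsilon)n .
\]
\end{corollary}
\begin{proof}
Take $\eta=\varepsilon$. The first two bounds follow from (i) and
$C(T)\ge\chi(T^{\otimes2})/2$. For the third, (ii) and \eqref{eq:coherent}
give $2Q(T)\ge(1-2\varepsilon)(4/5-\varepsilon)n-1$.
\end{proof}

\begin{corollary}[Vanishing Holevo information]\label{cor:vanishing}
For all sufficiently large $n$ there are channels $T_n,T_n'$ with $n$ and
$\lceil3n/2\rceil$ output qubits and $O(n\log^3n)$ input qubits such that
$\chi(T_n)\le1/n$, $\chi(T_n')\le2/n$, and
\[
 \frac{\chi(T_n^{\otimes2})}n\longrightarrow1,\qquad
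 \frac{Q^{(1)}(T_n\otimes T_n')}n\longrightarrow1,\qquad
 \liminf_{n\to\infty}\frac{Q(T_n)}n\ge\frac25 .
\]
\end{corollary}
\begin{proof}
Take $\varepsilon=1/\log n$ and $\eta=n^{-2}$, and use \eqref{eq:coherent}
and \eqref{eq:converse}.
\end{proof}

\paragraph{Related work.}
Pairing a channel with its conjugate on a Bell input goes back to
Hayden--Winter~\cite{HW} and Hastings~\cite{Hastings}. Hayden and Winter
obtained nearly maximal violations for R\'enyi entropies of order $p>1$.
Hayden and Penington~\cite{HP} drew attention to von Neumann violations that
are linear in the size of the whole system.

Products of free groups were introduced into this problem by Collins and
Youn~\cite{CY}. Wang~\cite{Wang} realized their model in finite dimensions,
and we follow him in writing many free generators as words in two and then
linearizing. His gap is a sum of small contributions from many tensor
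factors, each of which has linearly many qubits. Here the number of factors
is independent of $n$, and a cancellation identity on trees replaces the
purity bound obtained from Haagerup's inequality. Our main external tool is
a theorem of Chen, Garza-Vargas and van Handel~\cite{CGV}, stated in
Appendix~\ref{app:random}. The last stage uses standard randomization and
decoupling arguments~\cite{HLSW,HHWY} and Shor's covariant
extension~\cite{Shor}.

Deterministic constructions with unbounded gaps appear in
\cite{SG,CLW,ZCW}, with input cost exponential in the gap. That of
Zhen--Chen--Wang~\cite{ZCW} needs $15\lceil2g\rceil$ output qubits for an
entropy gap $g$. Small explicit examples are given by Wu~\cite{Wu}, whose
channel also combines a code subspace with unitary errors, and by
Fang~\cite{Fang}. Fang reports two further preprints (cited there as Wan26b
and Wan26d) with gains linear in the number of qubits. We know them only
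through that description, and we claim no priority for linear scaling as
such. Our contribution is the optimal constant at linear input cost,
together with the quantum rates in (ii) and (iii).

Li--Winter--Zou--Guo~\cite{LWZG} and Smith--Smolin~\cite{SS} showed that a
channel of small classical capacity can have large quantum capacity jointly
with an erasure channel. That partner has large Holevo information. In
Theorem~\ref{thm:main} both channels are almost constant, and in (ii) they
are the same channel.

\paragraph{Limitations and open questions.}
The constant in the input cost grows as $\varepsilon$ and $\eta$ decrease.
We do not obtain a gap of $(1-o(1))n$ with an absolute constant in that
cost, and making $\chi(T)$ tend to zero requires at least a logarithmic
factor in our construction. For $T'$ we bound the Holevo quantity only, so
(iii) makes no assertion about additivity of $C$. Two uses give
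$C(T)-\chi(T)$ about $n/2$, and we do not know whether longer blocks can
give more. The channels are random, with no efficient description, and we
have not tracked the absolute constants.

\section{Channels that share their noise}\label{sec:sharing}

We write $\norm\cdot$, $\norm\cdot_2$ and $\norm\cdot_1$ for the operator,
Hilbert--Schmidt and trace norms, and $[r]=\{1,\dots,r\}$. Identity factors
are often omitted. Let $W_v$, $v\in\Z_2^{2m}$, be the Hermitian Pauli
operators on $m$ qubits. Let $\Omega_v=(W_v\otimes I)\Omega(W_v\otimes I)$,
where $\Omega$ is the standard maximally entangled state. The conjugate of a
channel $F$ is $\overline F(A)=\overline{F(\overline A)}$.

\begin{proposition}[Shared noise]\label{prop:share}
There are absolute constants $\kappa_1\ge1\ge c_1>0$ with the following
property. Let $0<\delta\le1/20$, and let $M\ge1$ and $m\ge2$ be integers
with
\begin{equation}\label{eq:range}
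 \delta m\ge\kappa_1M\log m .
\end{equation}
Put $\gamma=\kappa_1e^{-c_1\delta^2M}$. There is a channel $F$ with $m$
output qubits and at most $\kappa_1Mm$ input qubits such that:
\begin{enumerate}
\item[(a)] $\Tr\Pi F(\rho)\le\gamma$ for every state $\rho$ and every
 projection $\Pi$ of rank at most $2^{(1-3\delta)m}$;
\item[(b)] for some joint input $\omega$,
 $(F\otimes\overline F)(\omega)=\sum_v\nu(v)\Omega_v$, where the probability
 distribution $\nu$ gives mass at least $1-\gamma$ to a set $\mathcal E$
 with $|\mathcal E|\le2^m$.
\end{enumerate}
\end{proposition}

Increasing $\kappa_1$ only weakens the statement, so we always take it
large. This section defines $F$, analyzes the reference model, and shows how
to use the proposition. Its proof is completed in Section~\ref{sec:finite}.

\subsection{The constraints and the channel}\label{sec:construction}

Let $B$ and $B'$ be systems of $m$ qubits, and put
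$X_v=W_v\otimes\overline{W_v}$ on $B\otimes B'$. These operators are
self-adjoint and satisfy $X_vX_{v'}=X_{v+v'}$. In particular they commute.
Fix $r\ge3$ and $v_1,\dots,v_r\in\Z_2^{2m}$, and define a Pauli channel on
$B$ by
\[
 \Phi(A)=\frac1r\sum_{a=1}^rW_{v_a}AW_{v_a}.
\]

Let $\F_2=\langle x,y\rangle$ be the free group and $\lambda$ its left
regular representation. The $2r$ words
\[
 w_{i,a}=x^{(i-1)r+a}\,y\,x^{-(i-1)r-a},\qquad i\in[2],\ a\in[r],
\]
freely generate a subgroup and have length at most $4r+1$. For a unitary
representation $\pi$ of $\F_2$ on $\mathcal H_\pi$, set
\begin{equation}\label{eq:R}
 R(\pi)=\frac1{\sqrt{2r}}\sum_{i,a}X_{v_a}\otimes\bra i\otimes\pi(w_{i,a}),
 \qquad H(\pi)=R(\pi)^*R(\pi).
\end{equation}
Thus $H(\pi)$ acts on $B\otimes B'\otimes\C^2\otimes\mathcal H_\pi$.

Given representations $\pi_1,\dots,\pi_M$, let
\[
 E=B'\otimes\bigotimes_{j=1}^M(\C^2\otimes\mathcal H_{\pi_j}),
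\]
and let $H_j$ be $H(\pi_j)$ acting on $B\otimes B'$ and the $j$th factor.
The $H_j$ commute because the $X_v$ do. Let $\mathcal K\subset B\otimes E$
be their common kernel and $P$ the projection onto it. When all $\pi_j$ have
finite dimension $N$, our channel has input space $\mathcal K$ and is
\begin{equation}\label{eq:F}
 F(\rho)=\Tr_E\rho .
\end{equation}
On each joint eigenvector of the $X_v$, the operator $R(\pi_j)$ is an
$N\times2N$ matrix. Its kernel has dimension at least $N$, so
\begin{equation}\label{eq:density}
 \dim\mathcal K\ge2^{-M}\dim(B\otimes E).
\end{equation}

\subsection{The reference model}\label{sec:tree}

In this subsection every $\pi_j$ is $\lambda$. Consider the bipartite graph
whose \emph{sites} are the pairs $(i,g)\in[2]\times\F_2$ and whose
\emph{checks} are the elements of $\F_2$. An edge with label $a$ joins
$(i,g)$ to $w_{i,a}g$. A site meets one edge of each label and a check meets
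two. Since the $w_{i,a}$ are free, the graph is a forest. Choose an end in
each component, and call the neighbor of a vertex in the direction of that
end its parent. Every site then has $r-1$ children, and every check has
$2r-1$. Put
\[
 p=\frac{r-1}{2r-1}<\frac12 .
\]

The first lemma says that every vector in $\mathcal K$ has suffered many
independent Pauli errors.

\begin{lemma}[Forced noise]\label{lem:forced}
In the reference model the spectrum of each $H_j$ lies in
$\{0\}\cup[1/25,3]$. For every projection $\Pi$ on $B$ and every integer
$1\le L\le M$,
\begin{equation}\label{eq:forced}
 \norm{\Pi P}\le\Pr[D_1+\dots+D_M<L]^{1/2}
   +\bigl(8^M\norm{\Phi^{2L}(\Pi)}\bigr)^{1/2},
\end{equation}
where the $D_j$ are independent with $\Pr[D_j\ge\ell]=p^\ell$ for integers
$\ell\ge0$.
\end{lemma}
\begin{proof}
First consider one factor. Write $R^*=R_\downarrow+R_\uparrow$, where
$R_\downarrow$ maps a check to its children and $R_\uparrow$ maps it to its
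parent. Distinct vertices have disjoint sets of children. Hence
$R_\downarrow$ is $\sqrt{1-1/(2r)}$ times an isometry, and $R_\uparrow^*$ is
$\sqrt{(r-1)/(2r)}$ times an isometry. For $r\ge3$ this gives
$\norm u/5\le\norm{R^*u}\le\sqrt3\norm u$, which proves the claim about the
spectrum.

For a site $z$ and $\xi\in B\otimes B'$, define
\[
 Z(\xi\otimes\ket z)=\frac1{\sqrt{(r-1)(2r-1)}}
   \sum_{z'}X_{v_{a'}}X_{v_a}\xi\otimes\ket{z'} .
\]
The sum is over the grandchildren $z'$ of $z$, and $a,a'$ are the labels on
the path from $z$ to $z'$. This is an isometry. Each pair $(a,a')$ occurs at
most twice in the sum. So for every $A\ge0$ acting on $B$,
\begin{equation}\label{eq:Znoise}
 Z^*AZ\le\frac{2r^2}{(r-1)(2r-1)}\,\Phi^2(A)\le2\,\Phi^2(A).
\end{equation}

Suppose that $\psi=\sum_z\psi_z\otimes\ket z$ satisfies $R\psi=0$. At a
check joined to its parent $z$ by an edge with label $a$, the constraint is
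\[
 \sum_{z'}X_{v_{a'}}\psi_{z'}=-X_{v_a}\psi_z,
\]
with $z'$ running over the children of the check. Multiply by $X_{v_a}$ and
sum over the $r-1$ children of $z$. The result is
\begin{equation}\label{eq:eigen}
 Z^*\psi=-\sqrt p\,\psi .
\end{equation}

Now let $Z_j$ be this isometry in the $j$th factor. For $j\ne j'$ it
commutes with both $Z_{j'}$ and $Z_{j'}^*$. The projections
$Z_j^\ell Z_j^{*\ell}$ therefore all commute, and for fixed $j$ they decrease
with $\ell$. Regard $Z_j^\ell Z_j^{*\ell}$ as the event $\{D_j\ge\ell\}$ for
commuting observables $D_1,\dots,D_M$. For a multi-index
$\boldsymbol\ell=(\ell_1,\dots,\ell_M)$ write
$Z^{\boldsymbol\ell}=\prod_jZ_j^{\ell_j}$ and
$|\boldsymbol\ell|=\sum_j\ell_j$. If $\psi\in\mathcal K$ is a unit vector,
\eqref{eq:eigen} gives
$\|(Z^{\boldsymbol\ell})^*\psi\|^2=p^{|\boldsymbol\ell|}$. Thus in every such
state the $D_j$ have exactly the joint law in the statement.

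Let $\Xi$ be the projection for the event $\sum_jD_j\ge L$. The union bound
gives
$\Xi\le\sum_{|\boldsymbol\ell|=L}Z^{\boldsymbol\ell}(Z^{\boldsymbol\ell})^*$,
a sum of at most $2^{M+L}\le4^M$ terms. Applying \eqref{eq:Znoise} $L$
times,
\[
 \norm{\Pi\Xi}^2=\norm{\Pi\Xi\Pi}
 \le\sum_{|\boldsymbol\ell|=L}
   \bigl\|(Z^{\boldsymbol\ell})^*\Pi Z^{\boldsymbol\ell}\bigr\|
 \le4^M2^L\norm{\Phi^{2L}(\Pi)} .
\]
Now use $\norm{\Pi\psi}\le\norm{(I-\Xi)\psi}+\norm{\Pi\Xi}$.
\end{proof}

For two uses we shall approximate $P$ by a polynomial of low degree. For
$\sigma\in\{\pm1\}^r$, let $H^\sigma\in M_2(\C)\otimes\C[\F_2]$ be the
polynomial $H$ of \eqref{eq:R} with $X_{v_a}$ replaced by $\sigma_a$. Let
$\tau_0$ be the normalized trace of the coefficient of the identity word.
Define a probability distribution on the nonnegative integers by
\begin{equation}\label{eq:alpha}
 \alpha_0=\tfrac12,\qquad
 \alpha_\ell=\tfrac12(1-p)p^{\ell-1}\quad(\ell\ge1).
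\end{equation}
Its tails satisfy $\sum_{\ell'\ge\ell}\alpha_{\ell'}\le2^{-\ell}$.

\begin{lemma}[Radial polynomials]\label{lem:radial}
There are real polynomials $f_\ell$ of degree $\ell$ such that, for all
$\sigma$,
\[
 f_\ell(0)=\alpha_\ell,\qquad
 \tau_0\bigl(f_\ell(H^\sigma)f_{\ell'}(H^\sigma)\bigr)
 =\tfrac12\alpha_\ell\,\mathbf 1_{\ell=\ell'} .
\]
Moreover, $f_\ell(H^\sigma)$ is a sum of at most $2(2r^2)^\ell$ terms, each
with a coefficient of norm at most one and a word of length at most
$2\ell(4r+1)$. The words do not depend on $\sigma$.
\end{lemma}
\begin{proof}
Let $A_\ell$ be the operator on sites that connects pairs at distance
$2\ell$, with weight the product of the signs along the path. Counting
neighbors in the tree gives $2rH^\sigma=r+A_1$ and, for $\ell\ge1$,
\[
 A_1A_\ell=A_{\ell+1}+(2r-2)A_\ell+\beta_\ell A_{\ell-1},
\]
where $\beta_1=r(2r-1)$ and $\beta_\ell=(r-1)(2r-1)$ for $\ell\ge2$. Hence
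$A_\ell=a_\ell(H^\sigma)$ for a polynomial $a_\ell$ of degree $\ell$ that
does not depend on $\sigma$. The recurrence gives
$a_\ell(0)=(-1)^\ell r(r-1)^{\ell-1}$ for $\ell\ge1$. Distinct $A_\ell$ are
orthogonal for $\tau_0$. For $\ell\ge1$, $\tau_0(A_\ell^2)$ is the number
$r(r-1)^{\ell-1}(2r-1)^\ell$ of sites at distance $2\ell$ from a given site.
Take $f_\ell=\frac12(1-2r)^{-\ell}a_\ell$. The last assertion follows by
listing the paths of length $2\ell$ from the two sites over the identity.
\end{proof}

\subsection{Converting shared noise into communication}\label{sec:convert}

Suppose $b+b'\ge a$. Fix an embedding of $a$ qubits into
$\C^{2^b}\otimes\C^{2^{b'}}$, apply a Haar unitary $U$ on that space, and
discard the last $b'$ qubits. Call this random channel $\Lambda$. If $Y$ is
a traceless operator on $\C^{2^b}\otimes\C^{2^{b'}}$, then
\begin{equation}\label{eq:second}
 \E\norm{\Tr_{b'}(UYU^*)}_2^2
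 =2^{b'}\frac{4^b-1}{4^{b+b'}-1}\norm Y_2^2\le2^{-b'}\norm Y_2^2 .
\end{equation}
This follows from Schur's lemma, since conjugation acts irreducibly on
traceless matrices. Summing over blocks shows that it remains true when $Y$
also acts on a spectator system and has zero partial trace over the $b+b'$
qubits. The roles of $b$ and $b'$ can be exchanged.

\begin{lemma}[Randomization]\label{lem:randomize}
Let $h\le a$ be nonnegative integers, and let $s$ exceed a suitable absolute
constant. Suppose $b+b'\ge a+s$ and $b-b'\le h-s$. With probability at least
$9/10$, every state $\sigma$ on $a$ qubits with $\norm\sigma\le2^{-h}$
satisfies $\norm{\Lambda(\sigma)-I/2^b}_1\le4\cdot2^{-s/4}$.
\end{lemma}
\begin{proof}
Put $\theta=2^{-s/4}$. By convexity it suffices to treat
$\sigma=2^{-h}VV^*$ for an isometry $V:\C^{2^h}\to\C^{2^a}$. Fix $V$. By
Cauchy--Schwarz and \eqref{eq:second}, applied to the traceless part of
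$\sigma$, the distance in question has mean at most
$2^{(b-b'-h)/2}\le\theta$. As a function of $U$ it is Lipschitz for
$\norm\cdot_2$ with constant $2\norm{\sqrt\sigma}=2^{1-h/2}$. By
concentration on the unitary group \cite[Theorem~5.17]{Meckes}, it exceeds
$2\theta$ with probability at most
\[
 \exp(-c\,2^{b+b'+h}\theta^2)\le\exp(-c\,2^{a+h+s/2}),
\]
where $c>0$ is absolute. The isometries $V$ have a $\theta$-net in operator
norm with at most $(3/\theta)^{2^{a+h+1}}$ elements. Passing to a net point
changes $\sigma$ by at most $2\theta$ in trace norm. For large $s$, the union
bound finishes the proof.
\end{proof}

\begin{proposition}\label{prop:codes}
Let $F$ be as in Proposition~\ref{prop:share}, with $\gamma\le1/2$. Let
$b_1,b_2\ge m$ and $k_1,k_2\ge0$ be integers with
\begin{equation}\label{eq:rates}
 k_i\le2(b_i-m),\qquad k_1+k_2\le(1-11\delta)m .
\end{equation}
There are $6\gamma$-constant channels $G_1,G_2$, where $G_i$ has $b_i$ output
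qubits and at most $\kappa_1Mm+k_i$ input qubits, such that $G_1\otimes G_2$
transmits $k_1+k_2$ qubits with error $2\gamma$. If $b_1=b_2=m$, then
$G_1\otimes G_2$ has an output of entropy at most
$(1+10\delta+2\gamma)m+1$.
\end{proposition}
\begin{proof}
Set
\[
 h=\lfloor(1-3\delta)m\rfloor,\qquad s=\lfloor\delta m\rfloor,\qquad
 u=h-s,\qquad b_i'=b_i-u .
\]
Then $(1-5\delta)m\le u\le m$. By \eqref{eq:range}, $s$ is large and
$2^{-s/4}\le\min\{\gamma,1/30\}$. Also $b_i-b_i'=h-s$ and
$b_i+b_i'=2b_i-h+s\ge m+k_i+s$. Let $\Lambda_1,\Lambda_2$ be independent
random channels as above, with parameters $(m+k_i,b_i,b_i')$. With $L_i$ a
register of $k_i$ qubits, define
\[
 G_1=\Lambda_1\circ(F\otimes\mathrm{id}_{L_1}),\qquad
 G_2=\Lambda_2\circ(\overline F\otimes\mathrm{id}_{L_2}).
\]

\emph{One use.}
We claim that the $2^h$ largest eigenvalues of any output of
$F\otimes\mathrm{id}_{L_1}$ sum to at most $\gamma$. This sum is a convex
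function, so we may assume the input is pure. The output then has the same
nonzero spectrum as the state of the environment of $F$. Expanding the input
in a basis of $L_1$ writes that state as a mixture of environment states of
pure inputs to $F$. Each of these has the nonzero spectrum of an output of
$F$. The claim follows from (a) and convexity.

Delete those $2^h$ eigenvalues and renormalize. This moves the state by at
most $2\gamma$ in trace norm, and the new state has operator norm at most
$2^{-h}\gamma/(1-\gamma)\le2^{-h}$. By Lemma~\ref{lem:randomize}, $G_1$ is
$6\gamma$-constant with probability at least $9/10$. The same holds for
$G_2$.

\emph{Two uses.}
The sender puts the $k=k_1+k_2$ message qubits in $L_1L_2$ and feeds
$\omega$ to $F\otimes\overline F$. Let the message be maximally entangled
with a reference $\mathsf R$. For now replace $\nu$ by its conditioning on
$\mathcal E$, and purify the Pauli error by a system $E_0$ of dimension at
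most $2^m$. Before $\Lambda_1\otimes\Lambda_2$ acts, we have a pure state
$\varphi$ on $\mathsf RE_0A_1A_2$, where $A_i$ has $m+k_i$ qubits. Each
$\varphi_{A_i}$ is maximally mixed, and
$\varphi_{\mathsf RE_0}=2^{-k}I\otimes\varphi_{E_0}$.

Regard $A_i$ as embedded in $b_i+b_i'$ qubits, and let $E_i$ be the
discarded ones. Write $\varphi=\sum_{J\subset\{1,2\}}\varphi^J$, where
$\varphi^J$ has zero partial trace on each enlarged factor in $J$ and is
proportional to the identity on each enlarged factor outside $J$. Apply the
two unitaries and trace out the channel outputs. Call the resulting
operators $\widetilde\varphi^J$. They act on $\mathsf RE_0E_1E_2$, which has
dimension at most $2^{k+m+b_1'+b_2'}$. In $\widetilde\varphi^{\emptyset}$
the reference is maximally mixed and independent of $E_0E_1E_2$. For
nonempty $J$, Cauchy--Schwarz and \eqref{eq:second} give
\[
 \E\norm{\widetilde\varphi^J}_1^2
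 \le2^{k+m+b_1'+b_2'}\prod_{i\in J}2^{-b_i}\prod_{i\notin J}2^{-b_i'}\,
   \Tr\varphi_{\mathsf RE_0A_J}^2
 =2^{k+m-u|J|}\Tr\varphi_{\mathsf RE_0A_J}^2 .
\]
By \eqref{eq:rates}, $k\le2u-m-s\le u-s$. For $J=\{1,2\}$ the purity is one
and the bound is at most $2^{-s}$. For $J=\{1\}$ the purity equals that of
$A_2$, namely $2^{-m-k_2}$, and the bound is $2^{k_1-u}\le2^{-s}$. The case
$J=\{2\}$ is the same.

By Markov's inequality, with probability at least $9/10$ the state of
$\mathsf RE_0E_1E_2$ is within $30\cdot2^{-s/2}\le\gamma$ of
$\widetilde\varphi^\emptyset$ in trace norm. Uhlmann's theorem then provides
a decoder with entanglement fidelity at least $(1-\gamma/2)^2\ge1-\gamma$.
Since $\nu(\mathcal E)\ge1-\gamma$, this decoder has fidelity at least
$1-2\gamma$ for the actual distribution $\nu$. All three good events occur
together with probability at least $7/10$.

Finally, suppose $b_1=b_2=m$, so that $k_1=k_2=0$. The entropy of $\nu$ is
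at most $1+m+2\gamma m$. Discarding $b_1'+b_2'\le10\delta m$ qubits raises
the entropy by at most that number.
\end{proof}

\section{Quantitative finite-dimensional realization}\label{sec:finite}

We now prove Proposition~\ref{prop:share}. A \emph{Haar representation} of
dimension $N$ sends $x$ and $y$ to independent Haar unitaries in $U(N)$. A
polynomial $\Theta=\sum_ia_i\otimes g_i$, with matrices $a_i$ and
$g_i\in\F_2$, has \emph{size at most $t$} if the number of terms, all the
norms $\norm{a_i}$, and all the word lengths $|g_i|$ are at most $t$.
Appendix~\ref{app:random} shows that a dimension polynomial in $t$ suffices
to bound such a polynomial by its norm in the reference model. All the
polynomials below have size $2^{O(m)}$.

\subsection{Step 1: choose the parameters}

Put
\[
 L=\lceil(1-\delta)M\rceil,\qquad L'=\lfloor(1+\delta)M\rfloor,\qquad
 r=\bigl\lfloor2^{m/(2(1+\delta)M)}\bigr\rfloor .
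\]
By \eqref{eq:range} we have $M\le m$ and $r\ge2/\delta$. Moreover,
\begin{equation}\label{eq:r}
 r^{2M}\le r^{2L'}\le2^m,\qquad r^L\ge2^{-M}2^{(1-2\delta)m/2}.
\end{equation}

Sample $v_1,\dots,v_r$ independently and uniformly. Each nonidentity Pauli
operator is an eigenvector of $\Phi$, and its eigenvalue is an average of $r$
independent uniform signs. By Hoeffding's inequality, some such eigenvalue
exceeds $\sqrt{6m/r}$ in modulus with probability at most
$2\cdot4^me^{-3m}<1$. Fix a choice for which none does. For a projection
$\Pi$ of rank at most $2^{(1-3\delta)m}$, separating its identity component
gives
\begin{equation}\label{eq:mixing}
 \begin{aligned}
 \norm{\Phi^{2L}(\Pi)}
 &\le2^{-m}\Tr\Pi+(6m/r)^L\norm\Pi_2\\
 &\le2^{-3\delta m}+(12m)^M2^{-\delta m/2}\le(8e^2)^{-M}.
 \end{aligned}
\end{equation}
The last inequality uses \eqref{eq:range}.

Let $t=2^{\kappa_2m}$ for a large absolute integer $\kappa_2$. Let
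$N=t^{\kappa_3}$, where the absolute integer $\kappa_3$ is large enough for
Lemma~\ref{lem:one} with $K=t^3$ and for Lemma~\ref{lem:many}. Neither
constant depends on $\kappa_1$. Take independent Haar representations
$\pi_1,\dots,\pi_M$ of dimension $N$, and define $F$ by \eqref{eq:F}. Its
input dimension is at most $4^m(2N)^M$, which is at most $2^{\kappa_1Mm}$.

\subsection{Step 2: the bound for one use}

Let $\Theta_j=(I-H_j/3)^{150M}$, viewed as a polynomial whose coefficients
act on $B\otimes B'\otimes(\C^2)^{\otimes M}$. Its expansion has at most
$(1+4r^2)^{150M}$ terms, coefficients of norm at most one, and words of
length at most $300M(4r+1)$. By \eqref{eq:r}, its size is at most $t$. The
coefficient dimension $4^m2^M$ is also at most $t$.

In every representation $\Theta_1\cdots\Theta_MP=P$. Hence
\begin{equation}\label{eq:filter}
 \norm{\Pi P}\le\norm{\Pi\,\Theta_1(\pi_1)\cdots\Theta_M(\pi_M)} .
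\end{equation}
In the reference model, Lemma~\ref{lem:forced} shows that $\Theta_j$ is a
contraction within $(74/75)^{150M}\le e^{-2M}$ of the projection onto
$\ker H_j$. So the product of the $\Theta_j$ is within $Me^{-2M}\le e^{-M}$
of the projection onto the common kernel.

The variables $D_j$ of that lemma are nonnegative, have mean
$1-1/r\ge1-\delta/2$, and have second moment at most $3$. The lower-tail
inequality for sums of independent nonnegative variables gives
\[
 \Pr\Bigl[\sum_jD_j<L\Bigr]
 \le\exp\Bigl(-\frac{(\delta M/2)^2}{2\cdot3M}\Bigr)=e^{-\delta^2M/24}.
\]
For $\Pi$ of rank at most $2^{(1-3\delta)m}$, we conclude from
\eqref{eq:forced} and \eqref{eq:mixing} that
\[
 \norm{\Pi\,\Theta_1(\lambda)\cdots\Theta_M(\lambda)}
 \le e^{-\delta^2M/48}+2e^{-M}.
\]

These projections have an $e^{-M}$-net in operator norm with at most
$(3e^M)^{2\cdot4^m}$ elements. This number is far below $e^{\sqrt N}$. Apply
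Lemma~\ref{lem:many} to each net point, and use \eqref{eq:filter} and
$1/t\le e^{-M}$. With probability at least $3/4$, all these projections
satisfy
\[
 \norm{\Pi P}\le e^{-\delta^2M/48}+4e^{-M}\le5e^{-\delta^2M/48}.
\]
Since $\Tr\Pi F(\rho)\le\norm{\Pi P}^2$, this proves (a).

\subsection{Step 3: the Bell input}

Let $\omega$ be the maximally entangled state on
$\mathcal K\otimes\overline{\mathcal K}$. It is the normalized vectorization
of $P$. As $P$ belongs to the algebra generated by the $H_j$, it has an
expansion
\[
 P=\sum_vW_v\otimes\bigl(\overline{W_v}\otimes P_v\bigr).
\]
The operators in parentheses act on $E$ and are orthogonal in the
Hilbert--Schmidt inner product. Tracing out both environments therefore
gives
\[
 (F\otimes\overline F)(\omega)=\sum_v\nu(v)\Omega_v,\qquad
 \nu(v)=\frac{\norm{X_v\otimes P_v}_2^2}{\norm P_2^2}.
\]

Let $\mathcal E=\{v_{a_1}+\dots+v_{a_{2L'}}:a_1,\dots,a_{2L'}\in[r]\}$. Then
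$|\mathcal E|\le2^m$ by \eqref{eq:r}. Since $v_1+v_1=0$, this set also
contains every shorter sum of even length. Define
\[
 Y=\sum_{|\boldsymbol\ell|\le L'}\prod_{j=1}^Mf_{\ell_j}(H_j),\qquad
 \zeta=\sum_{|\boldsymbol\ell|\le L'}\prod_{j=1}^M\alpha_{\ell_j}.
\]
The self-adjoint operator $Y$ has total degree at most $L'$ in the $H_j$, so
it involves only $X_v$ with $v\in\mathcal E$. Also $YP=\zeta P$, because
$f_\ell(0)=\alpha_\ell$. Write $\tau$ for the normalized matrix trace. By
\eqref{eq:density},
\begin{equation}\label{eq:tail}
 1-\nu(\mathcal E)\le\frac{\tau((P-Y)^2)}{\tau(P)}
 =1-2\zeta+\frac{\tau(Y^2)}{\tau(P)}\le1-2\zeta+2^M\tau(Y^2).
\end{equation}

To estimate $\tau(Y^2)$ we need traces of words, which we obtain from norms
by Powers' averaging trick~\cite{Powers}. Let $w\ne1$ have length at most
$t$. One of $x,y$, call it $g$, does not commute with $w$. Then $g,w$ freely
generate a subgroup, so the conjugates $g^iwg^{-i}$, $i\in[t^2]$, are free.
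Their sum has norm at most $2t$ in the regular representation~\cite{AO}, and
it has size at most $t^3$. By Lemma~\ref{lem:one}, except with probability
$e^{-2\sqrt N}$,
\begin{equation}\label{eq:trace}
 |\tau(\pi_j(w))|\le\frac{2t+1}{t^2}\le\frac3t .
\end{equation}

For $\ell,\ell'\le L'\le2M$, the product $f_\ell(H^\sigma)f_{\ell'}(H^\sigma)$
has at most $4(2r^2)^{4M}$ terms, each with a coefficient of norm at most
one. If $\kappa_2$ is large, at most $t$ words occur in all these products
together, and each has length at most $t$. With probability at least $3/4$,
\eqref{eq:trace} holds for all $j$ and all the nontrivial words among them.
Lemma~\ref{lem:radial} then gives, for all $j,\sigma,\ell,\ell'$,
\[
 \Bigl|\tau\bigl(f_\ell(H^\sigma(\pi_j))f_{\ell'}(H^\sigma(\pi_j))\bigr)
  -\tfrac12\alpha_\ell\mathbf 1_{\ell=\ell'}\Bigr|
 \le\frac{12(2r^2)^{4M}}t\le2^{-10M}.
\]

Decompose $B\otimes B'$ into joint eigenvectors of the $X_v$. On each of
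them $H_j$ becomes $H^\sigma(\pi_j)$ for some $\sigma$, and the normalized
trace factors over $j$. There are at most $2^{M+L'}\le2^{3M}$ multi-indices
in $Y$. Each term of $Y^2$ thus contributes a product of $M$ numbers of
modulus at most one, and
\[
 \tau(Y^2)\le2^{-M}\zeta+2^{6M}M\,2^{-10M}.
\]
Substituting in \eqref{eq:tail} yields $1-\nu(\mathcal E)\le1-\zeta+e^{-M}$.

Finally, $1-\zeta$ is the probability that $M$ independent samples from
\eqref{eq:alpha} sum to more than $(1+\delta)M$. Each sample is
stochastically dominated by a geometric variable of mean one. Chernoff's
bound gives $1-\zeta\le e^{-c\delta^2M}$ for an absolute $c>0$, which proves
(b). The events in Steps~2 and~3 occur together with probability at least
$1/2$. This completes the proof of Proposition~\ref{prop:share}.\qed

\subsection{Step 4: assemble the channels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\varepsilon/20$, and let $M$ be the least positive integer for
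which $\gamma\le\eta/6$. Then $M=O(\varepsilon^{-2}\log(1/\eta))$. If
$\kappa$ is large, \eqref{eq:range} holds for $m=n$ and for
$m=\lfloor4n/5\rfloor$. Apply Proposition~\ref{prop:codes} three times, with
the following parameters:
\[
 \begin{array}{c|c|c|c}
  & m & (b_1,b_2) & (k_1,k_2)\\ \hline
 \text{(i)} & n & (n,n) & (0,0)\\
 \text{(ii)} & \lfloor4n/5\rfloor & (n,n)
   & k_1=k_2=\lfloor(1-11\delta)m/2\rfloor\\
 \text{(iii)} & n & (n,\lceil3n/2\rceil) & (0,\lfloor(1-11\delta)n\rfloor)
 \end{array}
\]
Each row satisfies \eqref{eq:rates}. Let $T'$ be the second channel of row
(iii). The other five channels have $n$ output qubits.

The channel $T$ has as input the direct sum of these five input spaces,
tensored with a label register of $2n$ qubits. It measures the summand and
the label $v$, applies the corresponding channel, and conjugates the output
by $W_v$. Both measurement results are discarded. This is the switch and
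covariant extension used in \cite{Shor,Wang}. By convexity $T$ is
$\eta$-constant, and both $T$ and $T'$ have $O(Mn)$ input qubits.

By the Fannes--Audenaert inequality~\cite{Audenaert}, an $\eta$-constant
channel with $b$ output qubits has Holevo quantity at most
$\frac\eta2(b+\log(2e/\eta))$. Since $\log(2e/\eta)\le n$, this gives the two
upper bounds in (i).

For the lower bound, select the two channels of row (i), use their
low-entropy joint input, and choose the two labels uniformly. The average
output is maximally mixed, and all outputs in the ensemble have the same
entropy. Therefore
\[
 \chi(T^{\otimes2})\ge2n-(1+10\delta+2\gamma)n-1
 \ge(1-\tfrac56\varepsilon)n-1\ge(1-\varepsilon)n .
\]
With the labels set to zero, row (ii) shows that $T\otimes T$ transmits at
least $(1-11\delta)\frac45n-3\ge(\frac45-\varepsilon)n$ qubits. Row (iii)
shows that $T\otimes T'$ transmits at least
$(1-11\delta)n-1\ge(1-\varepsilon)n$ qubits. In both cases the error is
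$2\gamma\le\eta$.
\end{proof}

\appendix
\section{The random-matrix estimates}\label{app:random}

We use \cite[Theorem~1.5]{CGV} only for two Haar unitaries and polynomials
of degree one. In that case it reads as follows.

\begin{theorem}[Chen--Garza-Vargas--van Handel]\label{thm:cgv}
There is an absolute constant $c>0$ such that the following holds. Let $\pi$
be a Haar representation of $\F_2$ of dimension $N$, let
$1/(c\sqrt N)\le\theta\le1$, and put
$\Gamma=cN\theta^2/\ln^2(N\theta^2)$. If $\Theta$ is a polynomial of degree
one in $x^{\pm1},y^{\pm1}$, with matrix coefficients of dimension at most
$e^\Gamma$, then
\[
 \Pr\bigl[\norm{\Theta(\pi)}\ge(1+\theta)\norm{\Theta(\lambda)}\bigr]
 \le\frac N{c\theta}\,e^{-\Gamma}.
\]
\end{theorem}

\subsection{Linearization at polynomial cost}

Our words are exponentially long in $m$, so we need a linearization whose
loss is polynomial in the word length. We use an energy penalty, as in the
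clock construction and projection lemma of Hamiltonian
complexity~\cite{KKR}.

\begin{lemma}\label{lem:one}
There is an absolute constant $\kappa_4$ such that the following holds for
$K\ge4$ and $N\ge K^{\kappa_4}$. Let $\Theta$ have size at most $K$ and
coefficients of dimension at most $e^{\sqrt N}$. For a Haar representation
$\pi$ of dimension $N$, with probability at least $1-e^{-2\sqrt N}$,
\[
 \norm{\Theta(\pi)}\le\norm{\Theta(\lambda)}+1/K .
\]
\end{lemma}
\begin{proof}
Write $\Theta=\sum_ia_i\otimes g_i$; we may assume some $g_i\ne1$. Let
$\mathcal S$ consist of the identity and all suffixes of the reduced words
$g_i$, so that $|\mathcal S|\le2K^2$. Join $g$ to $zg$ whenever both lie in
$\mathcal S$, $z\in\{x^{\pm1},y^{\pm1}\}$ and $|zg|=|g|+1$. This makes
$\mathcal S$ a tree of maximum degree at most four.

Let $\rho$ be any unitary representation. On the tensor product of
$\C^{\mathcal S}$, the doubled coefficient space, and $\mathcal H_\rho$,
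define
\[
 A_0=|\mathcal S|\sum_i\ket1\bra{g_i}\otimes
   \begin{pmatrix}0&a_i\\0&0\end{pmatrix}\otimes I,\qquad A=A_0+A_0^*,
\]
and, with the identity on the doubled coefficient space omitted,
\[
 \Delta(\rho)=\sum_{\text{edges }(g,zg)}
 \bigl(\bra{zg}\otimes I-\bra g\otimes\rho(z)\bigr)^*
 \bigl(\bra{zg}\otimes I-\bra g\otimes\rho(z)\bigr).
\]
Then $\norm A\le4K^4$, and $\Delta$ has degree one. Conjugation by
$\sum_g\ket g\bra g\otimes\rho(g)$ identifies $\Delta(\rho)$ with the graph
Laplacian of $\mathcal S$ tensored with an identity. Hence its spectrum lies
in $\{0\}\cup[|\mathcal S|^{-2},8]$, and its kernel is the range of the
isometry $V=|\mathcal S|^{-1/2}\sum_g\ket g\otimes\rho(g)$. Moreover
\[
 V^*AV=\begin{pmatrix}0&\Theta(\rho)\\\Theta(\rho)^*&0\end{pmatrix},
\]
whose largest spectral value is $\norm{\Theta(\rho)}$.

Let $\mu(\rho)$ be the largest spectral value of $A-K^{20}\Delta(\rho)$.
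Restricting to the kernel gives $\mu(\rho)\ge\norm{\Theta(\rho)}$.
Conversely, consider a unit vector whose component orthogonal to the kernel
has norm $\beta$. Its expectation is at most
\[
 \norm{\Theta(\rho)}+12K^4\beta-\tfrac14K^{16}\beta^2
 \le\norm{\Theta(\rho)}+144K^{-8}.
\]
Thus, in every representation,
\begin{equation}\label{eq:penalty}
 \norm{\Theta(\rho)}\le\mu(\rho)\le\norm{\Theta(\rho)}+\frac1{2K}.
\end{equation}

The degree-one polynomial $A-K^{20}\Delta+K^{22}I$ is positive in every
representation, and its norm is $\mu(\rho)+K^{22}\le2K^{22}$. Apply
Theorem~\ref{thm:cgv} to it with $\theta=K^{-24}$. If $\kappa_4$ is large,
then $N\theta^2\ge N^{3/4}$ and $\Gamma\ge N^{2/3}$. So the hypotheses hold,
and the failure probability is at most $e^{-2\sqrt N}$. Outside the failure
event, $\mu(\pi)\le\mu(\lambda)+2K^{-2}\le\mu(\lambda)+1/(2K)$. Now apply
\eqref{eq:penalty} to $\pi$ and to $\lambda$.
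\end{proof}

\subsection{Several tensor factors}

Replacing tensor factors one at a time is a familiar device
\cite{BC,CGV}. To keep the coefficients finite-dimensional we use the
standard ray construction that proves exactness of free groups~\cite{BO}.

\begin{lemma}\label{lem:many}
There is an absolute constant $\kappa_5$ such that the following holds for
integers $t\ge\max\{4,2^M\}$ and $N\ge t^{\kappa_5}$. Let
$\Theta_1,\dots,\Theta_M$ have size at most $t$ and coefficients in a common
algebra $M_d(\C)$ with $d\le t$. Assume $\norm{\Theta_j(\lambda)}\le1$ for
all $j$, and let $A\in M_d(\C)$ be a contraction. For independent Haar
representations $\pi_1,\dots,\pi_M$ of dimension $N$, with probability at
least $1-e^{-\sqrt N}$,
\[
 \norm{A\,\Theta_1(\pi_1)\cdots\Theta_M(\pi_M)}
 \le\norm{A\,\Theta_1(\lambda)\cdots\Theta_M(\lambda)}+1/t .
\]
On both sides $\Theta_j$ acts on $\C^d$ and on the $j$th of $M$ further
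tensor factors.
\end{lemma}
\begin{proof}
Put $\varrho=2t^6$. Write $[\,\cdot\,]$ for compression to the span of the
words of length at most $\varrho$ in $\ell^2(\F_2)$, a space of dimension at
most $5^\varrho$. Fix an end of the Cayley tree with edges $\{h,zh\}$. Let
$\mathcal R(h)$ be the first $\varrho$ vertices of the ray from $h$ to that
end. The isometry
\[
 V\ket h=\varrho^{-1/2}\sum_{k\in\mathcal R(h)}\ket{hk^{-1}}\otimes\ket k
\]
satisfies
\[
 V^*([\lambda(g)]\otimes I)V\ket h
 =\frac{|\mathcal R(h)\cap\mathcal R(gh)|}{\varrho}\,\ket{gh}.
\]
The fraction lies between $1-|g|/\varrho$ and $1$. Consequently, for any
matrices $b_i$,
\begin{equation}\label{eq:exact}
 \Bigl\|\sum_ib_i\otimes\lambda(g_i)\Bigr\|
 \le\Bigl\|\sum_ib_i\otimes[\lambda(g_i)]\Bigr\|
   +\frac1\varrho\sum_i|g_i|\norm{b_i}.
\end{equation}

For $0\le j\le M$ let
\[
 n_j=\bigl\|A\,[\Theta_1(\lambda)]\cdots[\Theta_j(\lambda)]\,
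   \Theta_{j+1}(\pi_{j+1})\cdots\Theta_M(\pi_M)\bigr\|,
\]
where each compression is taken in its own tensor factor. By
Lemma~\ref{lem:one}, all $\norm{\Theta_j(\pi_j)}$ are at most $2$, except
with probability $Me^{-2\sqrt N}$.

Fix $j\ge1$, and condition on values of $\pi_{j+1},\dots,\pi_M$ that obey
this bound. The operator defining $n_{j-1}$ is then a fixed polynomial
evaluated at $\pi_j$. It has at most $t$ terms, words of length at most $t$,
and coefficients of norm at most $2^Mt\le t^2$. Its coefficient dimension is
at most $t\,5^{\varrho M}N^M\le e^{\sqrt N}$. Apply Lemma~\ref{lem:one} with
$K=2t^2$, and then \eqref{eq:exact}. Except with conditional probability
$e^{-2\sqrt N}$,
\[
 n_{j-1}\le n_j+\frac1{2t^2}+\frac{t^4}\varrho=n_j+\frac1{t^2}.
\]
The total failure probability is at most $2Me^{-2\sqrt N}\le e^{-\sqrt N}$.
Summing over $j$ gives $n_0\le n_M+1/t$. The operator defining $n_M$ is a
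compression of $A\,\Theta_1(\lambda)\cdots\Theta_M(\lambda)$, which proves
the lemma.
\end{proof}

\end{document}
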